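\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cR}{\mathcal R}

\title{A short proof of the minimax rates for segment signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The indicator function of an unknown segment of $[0,1]$ is observed with noise at $n$ regular or random points. Brunel (2018) determined the optimal rates for detecting and estimating the segment. For Gaussian noise both are $(\ln n)/n$ in general. Both become $1/n$ if the segment starts at $0$, and so does the estimation rate if its length is bounded below. We give a short, self-contained proof of these results. The upper bounds come from one union bound, which treats the two designs together and needs neither spacings of order statistics nor sample splitting. The argument also gives exponential tails under the random design, and shows that plain least squares attains the rate $1/n$ on long segments.
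\end{abstract}

\renewcommand{\abstractname}{R\'esum\'e}
\begin{abstract}
Nous donnons une preuve courte et autonome des vitesses optimales de d\'etection et d'estimation d'un segment, obtenues par Brunel (2018). Les majorations d\'ecoulent d'une seule borne d'union, valable pour des points d'observation r\'eguliers ou al\'eatoires, sans d\'ecoupage de l'\'echantillon.
\end{abstract}

\section{Introduction}

\subsection{The segment problem}

A mean that rises from $0$ to $1$ and later falls back has two change-points, and locating them amounts to recovering a segment. We observe pairs $(X_i,Y_i)$ with
\begin{equation}\label{model}
Y_i=\one(X_i\in G)+\xi_i,\qquad i=1,\dots,n,
\end{equation}
where $G\subseteq[0,1]$ is an unknown segment, possibly empty. The errors $\xi_i$ are i.i.d., independent of the design $\cX=\{X_1,\dots,X_n\}$, and subgaussian: for some $\sigma>0$,
\begin{equation}\label{subg}
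\E\,e^{u\xi_1}\le e^{\sigma^2u^2/2}\qquad\text{for all }u\in\mathbb R.
\end{equation}
``Gaussian noise'' will mean that $\xi_1\sim\mathcal N(0,\sigma^2)$. Every theorem below holds for both of the following designs:
\begin{itemize}
\item[(DD)] $X_i=i/n$;
\item[(RD)] $X_1<\dots<X_n$ are $n$ independent uniform points of $[0,1]$, sorted.
\end{itemize}

The rate $1/n$ for a single change-point away from the boundary is classical \cite[Sec.~1.9]{KT93}. Sharp detection thresholds for a segment of unknown height were found by Chan and Walther \cite{CW13}. Brunel \cite{Bru18} gave the full picture for Model \eqref{model}. His main result is the list of five rates in Table \ref{rates} below, which gathers his Theorems 1, 5, 8 and 11 (we use the numbering of the arXiv version).

His proof treats the cases by different methods. For one change-point under (RD), it bounds the error in the index and then converts it into a distance. The conversion uses conditional laws of order statistics, moments of spacings and a Bernstein-type lemma, and gives tails of the form $e^{-c\sqrt x}$. For long segments it builds a two-step estimator on a split sample, with one analysis per design. For arbitrary segments it imports both bounds from work on polytopes \cite{Bru13}. An earlier version left open the direct study of the least squares process \cite[Sec.~3.3]{Bru14}.

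Several other works come close to parts of this result. On a fixed design, exponential bounds for one change-point with known levels are studied by Golubev and Spokoiny \cite[Sec.~4.3]{GS09} and, through martingales, by Yadav et al.\ \cite{YCSG26}. Berend et al.\ \cite{BKRR20} use biased random walks to learn thresholds and intervals from flipped labels, and the overlap of the fitted and true intervals plays a role in their analysis, as it does in ours. Bonnerjee, Roy and Karmakar \cite[Thm.~3.1]{BRK25} bound in probability the index error of a one-step interval estimator of the type used here. Verzelen et al.\ \cite{VFLR23} obtain optimal localization for many change-points of unknown heights on a fixed design, by multiscale methods. We know of no proof of the whole table, for both designs, other than that of \cite{Bru18}.

\subsection{Definitions and notation}

We write $|B|$ for the Lebesgue measure of $B$, and $\PP_G$, $\E_G$ for probability and expectation in Model \eqref{model}. For a fixed $\mu\in(0,1)$, the three classes are
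\[
\cS=\{[a,b]:0\le a\le b\le1\},\quad
\cS_0=\{[0,\theta]:0\le\theta\le1\},\quad
\cS(\mu)=\{G\in\cS:|G|\ge\mu\}.
\]
The minimax risk on a class $\mathcal C$ is $\cR_n(\mathcal C)=\inf_{\tilde G}\sup_{G\in\mathcal C}\E_G|\tilde G\triangle G|$, where $\tilde G$ ranges over all estimators. Given $h=h_n\in(0,1]$, the error of a test $\tau\in\{0,1\}$ is
\[
\gamma_n(\tau,\mathcal C)=\PP_\emptyset[\tau=1]+\sup_{G\in\mathcal C,\ |G|\ge h}\PP_G[\tau=0].
\]
A sequence of tests is consistent if this error tends to $0$. A sequence $r_n$ is a separation rate if consistent tests exist when $h/r_n\to\infty$ and do not exist when $h/r_n\to0$.

For $B\subseteq[0,1]$, put
\[
N(B)=\#(\cX\cap B),\qquad A(B)=\sum_{i:X_i\in B}(2Y_i-1).
\]
Our bounds are expressed through the following quantities:
\[
\rho=e^{-1/(8\sigma^2)},\qquad
\kappa=\begin{cases}1/(8\sigma^2)&\text{under (DD)},\\ 1-\rho&\text{under (RD)},\end{cases}
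\qquad K=\frac{e^{\kappa}}{1-\rho},\qquad p(t)=Ke^{-\kappa nt}.
\]
Note that $p(t)\ge1$ for $t\le1/n$.

\subsection{Outline and contributions}

Sections \ref{sec:det} and \ref{sec:est} state the results on detection and estimation, Section \ref{sec:disc} discusses them, and Section \ref{sec:proofs} contains the proofs. The rates are Brunel's. Our contribution is a simpler proof, which rests on two observations.

First, there is no need to convert indices into distances. An endpoint that is wrong by $t$ misclassifies every design point of a \emph{nonrandom} interval $I$ of length $t$. Given the design, this has probability $O(\rho^{N(I)})$, and the mean of $\rho^{N(I)}$ is explicit.

Second, there is no need for a pilot estimator. If the least squares segment meets $G$, either of its endpoints can be moved to the true one while the other stays put. So each endpoint obeys the bound for one change-point. If it misses $G$, its error is at least $|G|$, and a crude union bound suffices.

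The tools are standard. Summing Chernoff bounds over candidates is the method of \cite[Thm.~2.1]{GS09} and \cite[Thm.~2]{Bru18}, and for one change-point under (DD) our argument reduces to the latter. Brunel also uses the binomial generating function, in his analysis of tests. Our lower bounds use his two-point argument and the second moment method, for which he follows Gayraud \cite{Gay01}; see also \cite{ABDL10}. We run that method conditionally on the design, so that one computation serves both designs and gives the logarithmic lower bound for both detection and estimation. No result of these papers is used in the proofs.

\section{Detection of a segment}\label{sec:det}

On $\cS_0$ every alternative contains $[0,h]$, so it is enough to look there. On $\cS$ one has to scan. This leads to the tests
\[
T_n=\one\big(A([0,h])\ge0\big),\qquad
T_n^1=\one\Big(\max_{H\in\cS,\ |H|\ge h}A(H)\ge0\Big).
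\]
The second is the scan test of \cite{Bru18}. On $\cS_0$, that paper uses the counting test
\[
T_n^0=\one\big(\#\{i:X_i\le h,\ Y_i\le1/2\}\le cN([0,h])\big),
\]
which is available when one can fix a number $c$ with $\PP[\xi_1\le-1/2]<c<\PP[\xi_1\le1/2]$.

\begin{theorem}\label{thm:det}
In Model \eqref{model}, the following hold.
\begin{enumerate}
\item If $nh\to\infty$, then $T_n$ is consistent on $\cS_0$, and so is $T_n^0$ when it is available. Every test satisfies $\gamma_n(\tau,\cS_0)\ge1-nh$. Hence $1/n$ is a separation rate on $\cS_0$.
\item If $nh/\ln n\to\infty$, then $T_n^1$ is consistent on $\cS$. If the noise is Gaussian and $nh/\ln n\to0$, then $\inf_\tau\gamma_n(\tau,\cS)\to1$. Hence, for Gaussian noise, $(\ln n)/n$ is a separation rate on $\cS$.
\end{enumerate}
\end{theorem}

\section{Estimation of a segment}\label{sec:est}

\subsection{Least squares}

Since $\sum_i(Y_i-\one(X_i\in H))^2=\sum_iY_i^2-A(H)$, a least squares estimator is a maximizer of $A$. Maximizers exist because $A$ takes finitely many values. Let $[0,\hat\theta]$ be any measurable maximizer over $\cS_0$, and $\hat G$ any measurable maximizer over $\cS$. Neither depends on $\sigma$ or $\mu$.

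\subsection{One change-point}

\begin{theorem}\label{thm:one}
For all $n\ge1$, $G=[0,\theta]\in\cS_0$ and $x>0$,
\[
\PP_G\big[n|\hat\theta-\theta|\ge x\big]\le2Ke^{-\kappa x}.
\]
Moreover, $\dfrac1{8n}\le\cR_n(\cS_0)\le\dfrac{2K}{\kappa n}$.
\end{theorem}

\subsection{Two change-points}

\subsubsection{On the class $\cS$}

\begin{theorem}\label{thm:all}
For all $n\ge1$, $G\in\cS$ and $x>0$,
\[
\PP_G\Big[n|\hat G\triangle G|\ge\frac{12\ln n}{\kappa}+x\Big]\le Ke^{-\kappa x/4},
\qquad\text{so that}\qquad
\cR_n(\cS)\le\frac{12\ln n+4K}{\kappa n}.
\]
If the noise is Gaussian, then $\cR_n(\cS)\ge\dfrac{\sigma^2\ln n}{36n}$ for all large $n$.
\end{theorem}

\subsubsection{On the class $\cS(\mu)$}

For the same estimator, the logarithm disappears when $G$ is long.

\begin{theorem}\label{thm:long}
For all $n\ge1$, $G\in\cS$ and $t>0$,
\begin{equation}\label{main}
\PP_G\big[|\hat G\triangle G|\ge t\big]\le4p(t/2)+n^3p\big((t\vee|G|)/4\big).
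\end{equation}
In particular, if $|G|\ge24(\ln n)/(\kappa n)$, then
\begin{equation}\label{mainlong}
\PP_G\big[n|\hat G\triangle G|\ge x\big]\le5Ke^{-\kappa x/8}\qquad\text{for all }x>0.
\end{equation}
For each $\mu\in(0,1)$ and all large $n$, $\dfrac1{8n}\le\cR_n(\cS(\mu))\le\dfrac{40K}{\kappa n}$.
\end{theorem}

Integrating the tails gives all moments. For the finitely many $n$ with $\kappa n\mu<24\ln n$, we simply bound the loss by $1$.

\begin{corollary}
For $q>0$ and $n\ge2$, the $q$-th moment of the loss is at most $Cn^{-q}$ for $[0,\hat\theta]$ on $\cS_0$, at most $C((\ln n)/n)^q$ for $\hat G$ on $\cS$, and at most $C'n^{-q}$ for $\hat G$ on $\cS(\mu)$. Here $C$ depends only on $q,\sigma$, and $C'$ only on $q,\sigma,\mu$.
\end{corollary}

\subsection{Two variants}

This subsection is not needed for the rates. It shows that the method also covers the two particular estimators of \cite[Thms.~2, 3, 9, 10]{Bru18}.

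The first, $\check\theta$, maximizes $A([0,y])$ over $y\in\cX$ only. The second, $\check G=[\check a,\check b]$, starts from the midpoint $z$ of a least squares segment fitted to the observations of even index. Using only the observations of odd index, $\check a$ then maximizes $A([y,z))$ over design points $y<z$, and $\check b$ maximizes $A([z,y])$ over design points $y\ge z$. Any convention may be used when there is no such point.

\begin{proposition}\label{prop}
For $G=[0,\theta]$ and $t>0$, we have $\PP_G[|\check\theta-\theta|\ge t]\le2p(t)/\rho$. There are $c_1,c_2>0$, depending only on $\sigma$, such that for $G\in\cS(\mu)$ and $x>0$,
\[
\PP_G\big[n|\check G\triangle G|\ge x\big]\le c_1\big(e^{-c_2x}+n^3e^{-c_2\mu n}\big).
\]
\end{proposition}

\begin{remark}
The explicit constants in \cite[Thm.~3]{Bru18} need $\sigma$ to be bounded below. Indeed, the moment bound printed there vanishes as $\sigma\to0$, whereas the risk is at least $1/(8n)$. One may always take $\sigma\ge1$ in \eqref{subg}. Under (RD) we have $1/\kappa\le1+8\sigma^2$, so in that case $2p(t)/\rho\le(4+32\sigma^2)e^{-nt/(9\sigma^2)}$. For integers $q\ge1$ and for $x\ge0$, this gives
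\[
\E_G|\check\theta-\theta|^q\le(4+32\sigma^2)\,q!\,(9\sigma^2/n)^q,\qquad
\PP_G\big[n|\check\theta-\theta|\ge\sigma^2(x+36\sigma^2)\big]\le e^{-x/9},
\]
which imply both inequalities of that theorem.
\end{remark}

\section{Conclusion and discussion}\label{sec:disc}

Theorems \ref{thm:det}--\ref{thm:long} establish Table \ref{rates}. Gaussian noise is needed only for the two lower bounds on $\cS$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
&$\cS$&$\cS_0$&$\cS(\mu)$\\ \hline
Estimation&$(\ln n)/n$&$1/n$&$1/n$\\ \hline
Detection&$(\ln n)/n$&$1/n$&--\\ \hline
\end{tabular}
\caption{The optimal rates, first obtained in \cite{Bru18}.}\label{rates}
\end{table}

The proof traces the logarithm to a count. On a given side of a true endpoint, there is only one way to misclassify the $k$ nearest design points. A segment that misses $G$ can sit anywhere, and the polynomial number of its positions costs a factor $\ln n$. By \eqref{mainlong}, this cost vanishes once $|G|$ exceeds a constant multiple of the detection threshold.

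The design enters the deviation bounds of Theorems \ref{thm:one}--\ref{thm:long} only through inequality \eqref{design} below. They therefore hold for any i.i.d.\ design on $[0,1]$ with density at least $f_0>0$, with $\kappa=(1-\rho)f_0$. Moving one endpoint at a time is specific to dimension one, and we do not address the conjectures of \cite{Bru18} on polytopes.

\section{Proofs}\label{sec:proofs}

\subsection{The union bound}

Fix $G\in\cS\cup\{\emptyset\}$. Put $w_i=2\xi_i-1$ if $X_i\notin G$ and $w_i=-2\xi_i-1$ if $X_i\in G$, and let $W(B)=\sum_{i:X_i\in B}w_i$. Since $2Y_i-1$ equals $w_i$ outside $G$ and $-w_i$ inside,
\begin{equation}\label{contrast}
A(H)-A(G)=W(H\triangle G).
\end{equation}
Given $\cX$, the $w_i$ are independent, and $\E[e^{w_i/(4\sigma^2)}\mid\cX]\le\rho$ by \eqref{subg}. Markov's inequality yields
\begin{equation}\label{chernoff}
\PP_G[W(B)\ge0\mid\cX]\le\rho^{N(B)}.
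\end{equation}
Next, every nonrandom interval $I\subseteq[0,1]$ satisfies
\begin{equation}\label{design}
\E\,\rho^{N(I)}\le e^{\kappa}e^{-\kappa n|I|}.
\end{equation}
Under (DD), this is because $N(I)\ge n|I|-1$. Under (RD), $N(I)$ is binomial and the left side equals $(1-\kappa|I|)^n$.

\begin{lemma}\label{lem}
Let $t>0$.
\begin{enumerate}
\item[(a)] Let $\mathcal B$ be a nonrandom family of sets, all containing a nonrandom interval $I\subseteq[0,1]$. Suppose that among the distinct traces $B\cap\cX$, $B\in\mathcal B$, there are always at most $m$ of each cardinality. Then
\[
\PP_G[\exists B\in\mathcal B:\ W(B)\ge0]\le m\,p(|I|).
\]
\item[(b)] For each fixed $x\in[0,1]$,
\[
\PP_G\big[\exists y\in[0,1]:\ |y-x|\ge t,\ W\big((x\wedge y,x\vee y]\big)\ge0\big]\le2p(t).
\]
The same holds with the intervals $[x\wedge y,x\vee y)$.
\item[(c)] $\PP_G\big[\exists H\in\cS:\ |H\triangle G|\ge t,\ A(H)\ge A(G)\big]\le n^3p(t/4)$.
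\end{enumerate}
\end{lemma}

\begin{proof}
(a) The value $W(B)$ depends only on the trace of $B$, which has at least $N(I)$ points. By \eqref{chernoff}, the probability given $\cX$ is at most
\[
\sum_{k\ge N(I)}m\rho^k=\frac{m\rho^{N(I)}}{1-\rho}.
\]
Take expectations and use \eqref{design}.

(b) The intervals with $y\ge x+t$, if there are any, are nested and contain $(x,x+t)$. So (a) applies with $m=1$. The case $y\le x-t$ is symmetric.

(c) We may assume $4/n\le t\le1$, since otherwise the bound is at least $1$ or the event is empty. The set $H\triangle G$ is a union of at most two intervals. If its measure is at least $t$, one of them has length at least $t/2$, and so contains a cell $(jt/4,(j+1)t/4)\subseteq[0,1]$ with $j$ an integer. There are at most $4/t\le n$ cells. For each cell, use \eqref{contrast} and apply (a) to the sets $H\triangle G$ that contain it. We can take $m=n^2$, because segments have at most $1+n(n+1)/2\le n^2$ traces in all.
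\end{proof}

\subsection{Proof of Theorem \ref{thm:det}}

\paragraph{Upper bound on $\cS_0$.}
We have $W([0,h])=A([0,h])$ under the null hypothesis and $W([0,h])=-A([0,h])$ under every alternative. So an error of $T_n$ of either kind forces $W([0,h])\ge0$. Lemma \ref{lem}(a), applied to this one set, gives $\gamma_n(T_n,\cS_0)\le2p(h)$, which tends to $0$ when $nh\to\infty$.

Given $\cX$, the count in $T_n^0$ is binomial with $N([0,h])$ trials. Its success probability is $\PP[\xi_1\le1/2]>c$ under the null and $\PP[\xi_1\le-1/2]<c$ under every alternative. Since $N([0,h])\to\infty$ in probability, the law of large numbers gives consistency.

\paragraph{Lower bound on $\cS_0$.}
Under both designs $\E N([0,h])\le nh$, so
\begin{equation}\label{empty}
\PP[N([0,h])=0]\ge1-nh.
\end{equation}
Generate the samples for $\emptyset$ and for $[0,h]$ from the same design and noise. On the event in \eqref{empty} they coincide, so any test errs on one of them. Hence $\gamma_n(\tau,\cS_0)\ge1-nh$.

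\paragraph{Upper bound on $\cS$.}
Lemma \ref{lem}(c) with $G=\emptyset$ gives $\PP_\emptyset[T_n^1=1]\le n^3p(h/4)$. If $|G|\ge h$, then $T_n^1=0$ forces $W(G)=-A(G)>0$, which has probability at most $p(h)$ by Lemma \ref{lem}(a). Both bounds tend to $0$ when $nh/\ln n\to\infty$.

\paragraph{Lower bound on $\cS$.}
Let the noise be Gaussian. We show that, for each fixed $\varepsilon>0$,
\begin{equation}\label{lower}
\inf_\tau\gamma_n(\tau,\cS)\ge1-2\varepsilon-o(1)\qquad\text{when }h=\varepsilon\sigma^2(\ln n)/n.
\end{equation}
This suffices, because decreasing $h$ can only increase $\gamma_n$.

Take $M=\lceil1/h\rceil-1$ disjoint segments $G_1,\dots,G_M\in\cS$ of length $h$. The likelihood ratio of $\PP_{G_j}$ to $\PP_\emptyset$ is $Z_j=e^{A(G_j)/(2\sigma^2)}$. Under $\PP_\emptyset$ and given $\cX$, the $Z_j$ are independent, with mean $1$ and second moment $e^{N(G_j)/\sigma^2}$. Put $D=M^{-1}\sum_j(1-Z_j)$. Averaging over these $M$ alternatives, we get
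\[
\gamma_n(\tau,\cS)\ge\E_\emptyset[\tau+(1-\tau)(1-D)]\ge1-\E_\emptyset[D\vee0].
\]
At most $2n/(\sigma^2\ln n)$ indices satisfy $N(G_j)>\sigma^2(\ln n)/2$, and each contributes at most $1/M$ to $D$. Given $\cX$, the other indices contribute a centered sum of variance at most $\sqrt n/M$. Therefore
\[
\E_\emptyset[D\vee0]\le\frac{2n}{M\sigma^2\ln n}+\Big(\frac{\sqrt n}{M}\Big)^{1/2}.
\]
Since $M\sim n/(\varepsilon\sigma^2\ln n)$, the right side tends to $2\varepsilon$. \qed

\subsection{Proof of Theorem \ref{thm:one}}

\paragraph{Upper bound.}
By optimality and \eqref{contrast}, $W\big((\theta\wedge\hat\theta,\theta\vee\hat\theta]\big)\ge0$. Lemma \ref{lem}(b) at the point $\theta$ gives the tail bound, and integration gives the risk bound.

\paragraph{Lower bound.}
Let $h=1/(2n)$, and generate the samples for $G=[0,0]$ and $G'=[0,h]$ from the same design and noise. By \eqref{empty}, they coincide with probability at least $1/2$. On that event, the two losses of any estimator add up to at least $|G\triangle G'|=h$. So one of the two risks is at least $h/4=1/(8n)$. \qed

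\subsection{Proof of Theorem \ref{thm:all}}

\paragraph{Upper bound.}
Since $A(\hat G)\ge A(G)$, the tail bound is Lemma \ref{lem}(c) with $nt=12(\ln n)/\kappa+x$. Integration gives the risk bound.

\paragraph{Lower bound.}
Let $\tilde G$ have maximal risk $r$ on $\cS$. Take $h=\sigma^2(\ln n)/(4n)$ and $\tau=\one(|\tilde G|\ge h/2)$. An error of $\tau$ of either kind forces $|\tilde G\triangle G|\ge h/2$. As $\PP_\emptyset=\PP_{[0,0]}$, Markov's inequality gives $\gamma_n(\tau,\cS)\le4r/h$. By \eqref{lower} with $\varepsilon=1/4$,
\[
\cR_n(\cS)\ge\Big(\frac1{32}-o(1)\Big)\frac{\sigma^2\ln n}{n},
\]
which proves the claim. \qed

\subsection{Proof of Theorem \ref{thm:long}}

\paragraph{Upper bound.}
Write $G=[a,b]$ and $\hat G=[\hat a,\hat b]$, and suppose that $|\hat G\triangle G|\ge t$.

If $\hat G$ misses $G$, then $|\hat G\triangle G|\ge t\vee|G|$. By Lemma \ref{lem}(c), this has probability at most $n^3p((t\vee|G|)/4)$.

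If $\hat G$ meets $G$, then $\hat G\triangle G$ is the disjoint union of
\[
L=[a\wedge\hat a,\,a\vee\hat a)\qquad\text{and}\qquad R=(b\wedge\hat b,\,b\vee\hat b].
\]
Moreover $[\hat a,b]$ and $[a,\hat b]$ belong to $\cS$, and their symmetric differences with $G$ are $L$ and $R$. By optimality and \eqref{contrast},
\[
W(L)+W(R)\ge\max\{W(L),W(R)\},
\]
so $W(L)\ge0$ and $W(R)\ge0$. One of $L$ and $R$ has length at least $t/2$. By Lemma \ref{lem}(b) at the points $a$ and $b$, this has probability at most $4p(t/2)$. This proves \eqref{main}.

If $|G|\ge24(\ln n)/(\kappa n)$, then $n^3e^{-\kappa n|G|/8}\le1$. Since $(t\vee|G|)/4\ge(t+|G|)/8$, the right side of \eqref{main} is then at most $5p(t/8)$. This is \eqref{mainlong}, and integration gives the risk bound.

\paragraph{Lower bound.}
Use the argument of Theorem \ref{thm:one} with $G=[0,1]$ and $G'=[1/(2n),1]$. Both belong to $\cS(\mu)$ once $1/(2n)\le1-\mu$. \qed

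\subsection{Proof of Proposition \ref{prop}}

Let a prime denote restriction of $A$, $W$ and $N$ to a fixed set of indices. Both \eqref{contrast} and \eqref{chernoff} remain true for the primed quantities. So Lemma \ref{lem} remains true, once $p$ is adjusted to the bound on $\E\rho^{N'(I)}$ that replaces \eqref{design}.

\paragraph{The estimator $\check\theta$.}
Drop the index $1$. Then $N'\ge N-1$, so the lemma holds with $p/\rho$. By optimality, $A([0,\check\theta])\ge A([0,\theta\vee X_1])$. Removing the first observation from both sides gives $A'([0,\check\theta])\ge A'([0,\theta])$. Now apply \eqref{contrast} and Lemma \ref{lem}(b).

\paragraph{The estimator $\check G$.}
For either the even or the odd indices, $N'(I)\ge(N(I)-1)/2$ on every interval $I$. Computing \eqref{design} with $\sqrt\rho$ in place of $\rho$, we obtain the lemma with $p'(t)=K'e^{-\kappa'nt}$, where $\kappa'>0$ and $K'\ge e^{\kappa'}$ depend only on $\sigma$.

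Let $G=[a,b]\in\cS(\mu)$. By part (c), the pilot segment has error less than $\mu/2$, except with probability $n^3p'(\mu/8)$. It then meets $G$, and its midpoint is within $\mu/4$ of that of $G$. Thus $a+\mu/4\le z\le b-\mu/4$.

From now on, primes refer to the odd indices. An interval with no point of odd index has $W'=0$. So by part (a), both $(a,a+\mu/4)$ and $(b-\mu/4,b)$ contain such a point, except with probability $2p'(\mu/4)$.

Outside these exceptional events, the first and last points of odd index in $G$ are candidates for $\check a$ and $\check b$. Comparing with them gives
\[
W'\big([a\wedge\check a,a\vee\check a)\big)\ge0\qquad\text{and}\qquad
W'\big((b\wedge\check b,b\vee\check b]\big)\ge0.
\]
Since $|\check G\triangle G|\le|\check a-a|+|\check b-b|$, part (b) yields
\[
\PP_G\big[|\check G\triangle G|\ge t\big]\le4p'(t/2)+2p'(\mu/4)+n^3p'(\mu/8).
\]
Take $t=x/n$. \qed

\end{document}
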